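# How Much Non-Stationarity Does Best Possible Q-Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Best possible Q-learning (BQL) lets an agent learn the value of its teammates' best joint action without seeing their actions. It relies on their policies changing during training. We ask how much change is needed, and determine the trade-off between the number of samples and the total distance that the policies travel. Consider $N$ agents with $A$ actions each, whose policies do not leak their past actions. If the distance is bounded, then
$$\big(Ae^{1/A-1}\big)^{(1+o(1))N^2}$$
samples are necessary and sufficient. For two actions this is $(2/\sqrt e)^{(1+o(1))N^2}$. Learning from $e^{o(N^2)}$ samples requires distance $A^{(1-o(1))N}$, nearly that of a tour of all joint actions. The upper bound is attained by a fully decentralized algorithm that stays close to the uniform policy and extrapolates. In contrast, under oblivious exploration, BQL's own update on one cumulative buffer needs time doubly exponential in $N$.

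## 1 Introduction

In fully decentralized cooperative reinforcement learning, an agent observes the state, the shared reward and its own action. Its transition probabilities drift as its teammates change their policies, and this drift is usually treated as an obstacle. Jiang and Lu (2023) use it as a source of information. Their algorithm, BQL, keeps the largest expected target among the transition probabilities it has met. They argue that a single replay buffer suffices if it passes through all possible transition probabilities, and that non-stationarity is therefore necessary for their method.

However, they do not quantify this condition. There are $K=A^N$ joint actions, so visiting them all makes the policies travel an exponential distance. It is not clear that this is needed. Transition probabilities are polynomials in the policies, so an agent might infer the effect of policies that were never played. *How far must the policies move before the best possible values can be learned?*

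We answer this question with a formula. Let $\Lambda\ge1$ bound the total movement of the policies, and suppose that at most $w$ agents' actions are disclosed in each round. We prove that the optimal number of rounds $T$ satisfies
$$\ln T=2\sum_{k=w}^{N}\max\Big\{0,\ \ln\frac{1}{\Lambda\,\Pr[\mathrm{Bin}(N,1-1/A)\le k]}\Big\}\pm O(N^{7/4}\log N).$$
The lower bound allows the policies to be chosen adaptively and at random. The upper bound uses a fixed schedule, which for $w=0$ needs no communication, shared randomness or unique optimum.

The formula measures what non-stationarity reveals by itself. It does not cover teams in which every agent's policy depends on its own past actions, as in simultaneous Q-learning. This restriction cannot be dropped: such agents can transmit their action logs through small policy changes, and then $e^{O(N)}$ rounds suffice (Appendix A).

## 2 Method

### 2.1 Preliminaries

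There are $N\ge2$ agents with actions $\{0,\dots,A-1\}$, where $A\ge2$, and $S$ states. The reward $R(s,s')\in[0,1]$ is known, the kernel $P$ is unknown, and $H=1/(1-\gamma)$. Constants in $O(\cdot)$ depend only on $A$. The best possible value of agent $i$ is
$$Q_i(s,a_i)=\max_{\boldsymbol a_{-i}}Q^*(s,a_i,\boldsymbol a_{-i}).$$

A *round* supplies one transition from each state, with the agents drawing their actions independently. At a given state, let $x_{j,c}=\pi_j(c)$ be the probability that agent $j$ plays $c\ge1$. The joint policy $x$ lies in a product of simplices $\mathcal X\subset\mathbb R^d$, where $d=N(A-1)$.

Before each round, a ***$w$-local protocol*** chooses for each state a policy $x\in\mathcal X$ and a set of at most $w$ agents. It then sees the next state and the actions of those agents. Its choices and its output may depend on a random seed and on everything it has seen. It has ***variation*** $\Lambda$ if $\sum_t\|x^{t+1}-x^t\|_1\le\Lambda$ at every state and along every history.

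A deterministic $0$-local protocol is fully decentralized, since every agent can run its own copy. A $1$-local protocol can use the whole buffer of one agent, and it knows and controls that agent's teammates' policies. A $2$-local protocol also lets the teammates take turns learning from their own actions.

**Polynomials.** We identify a table $f\in\mathbb R^K$ with the polynomial $f(x)=\mathbb E_{\boldsymbol a\sim x}f(\boldsymbol a)$, and write $\|f\|_\infty$ for its largest absolute entry. These polynomials are spanned by the monomials $x^U$, where $U$ is a set of pairs $(j,c)$ with $c\ge1$ and distinct $j$. The number of such sets with $|U|\le k$ is
$$D_k=\sum_{p\le k}\binom Np(A-1)^p .$$
In the interior of $\mathcal X$, the partial derivatives are
$$\partial_Uf(x)=\mathbb E_{\boldsymbol a\sim x}\Big[f(\boldsymbol a)\prod_{(j,c)\in U}\Big(\frac{\mathbf 1[a_j=c]}{\pi_j(c)}-\frac{\mathbf 1[a_j=0]}{\pi_j(0)}\Big)\Big].\tag{1}$$
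This is a signed sum of $2^{|U|}$ conditional means, so $|\partial_Uf|\le2^N\|f\|_\infty$ on $\mathcal X$.

Fix $0\le w\le N$ and $\Lambda\ge1$, and define
$$\varphi_k=\max\Big\{0,\ln\frac{K}{\Lambda D_k}\Big\},\qquad \Phi=\sum_{k=w}^N\varphi_k.\tag{2}$$
The sequence $\varphi_k$ is nonincreasing, with $\varphi_0\le\ln K$ and $\varphi_N=0$.

### 2.2 One Cumulative Buffer

We first examine BQL's own update. Consider a one-stage game in which action $a_i$ has mean reward $f(b)\in[0,1]$ when the teammates play $b$. Suppose they play $b_1,b_2,\dots$ at the successive uses of $a_i$. With one cumulative buffer and exact mean rewards, the simplified best possible operator returns
$$\hat Q=\max_{t\le T}\frac1t\sum_{u\le t}f(b_u).$$
Call the teammates *oblivious* if the law of their sequence does not depend on $f$.

**Theorem 2.1.** *Let $0<\varepsilon<1/2$ and $K'=A^{N-1}$. If oblivious teammates ensure $\hat Q\ge\max f-\varepsilon$ with probability at least $2/3$ for every $f$, then $T\ge\big(\frac{1-\varepsilon}{\varepsilon}\big)^{2K'/3-1}$. Conversely, $T=\lceil1/\varepsilon\rceil^{K'-1}$ suffices.*

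*Proof.* When $f$ is the indicator of $b$, success means that $b$ fills a $1-\varepsilon$ share of the buffer at some time. By averaging, in some realization this happens for at least $2K'/3$ joint actions. If it happens for two of them at times $t<t'$, then $\varepsilon t'\ge(1-\varepsilon)t$. This gives the lower bound. For the converse, play the $j$-th joint action until time $\lceil1/\varepsilon\rceil^{j-1}$. ∎

Waiting for one buffer to pass through all transition probabilities is thus doubly exponential in $N$, even with unlimited variation. We now allow arbitrary estimators.

### 2.3 Limit of Extrapolation

The lower bound rests on a geometric fact: a subspace containing almost all directions of $\mathbb R^K$ is nearly invisible along a short path.

**Lemma 2.2.** *Let $x^1,\dots,x^T\in\mathcal X$ have variation $\Lambda$. There are subspaces $\mathcal L_1\subseteq\dots\subseteq\mathcal L_T\subseteq\mathbb R^K$ of dimension at most $2K/N^3$, with $\mathcal L_t$ determined by $x^1,\dots,x^t$, such that every table $g\perp\mathcal L_t$ satisfies*
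$$|\partial_Ug(x^t)|\le e^{-\Phi+O(N\log N)}\|g\|_\infty\qquad\text{for all }|U|\le w.$$

*Proof.* Put $r_k=N^4\Lambda D_k/K$. This is increasing in $k$, and $r_N>1$. For each $k$ with $r_k\le1$, declare $x^1$ a *$k$-anchor*. Afterwards, declare $x^t$ a $k$-anchor whenever its $\ell_1$ distance from the latest one exceeds $r_k$. There are at most $1+\Lambda/r_k\le2\Lambda/r_k$ such anchors.

Let $\mathcal L_t$ be spanned by the functionals $g\mapsto\partial_Ug(z)$, where $z$ is a $|U|$-anchor placed by time $t$. Its dimension is at most $\sum_{k<N}2\Lambda D_k/r_k=2K/N^3$.

Fix $g\perp\mathcal L_t$. Let $m_k$ be the maximum of $|\partial_Ug(y)|$ over $|U|=k$ and over $y\in\mathcal X$ with $\|y-x^t\|_1\le r_k$. Always $m_k\le2^N\|g\|_\infty$. If $r_k\le1$, this convex region contains a $k$-anchor, where all derivatives of order $k$ vanish. Integrating from the anchor gives $m_k\le2r_km_{k+1}$. Hence, for $k\le w$,
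$$m_k\le4^N\|g\|_\infty\prod_{p=w}^N\min\{1,r_p\}\le4^NN^{4(N+1)}e^{-\Phi}\|g\|_\infty.\qquad∎$$

The path may be random and adaptive, so we cannot choose a hard environment after seeing it. Instead we hide one good joint action in a Gaussian background.

**Theorem 2.3.** *Let $N$ be sufficiently large. Suppose a $w$-local protocol with variation $\Lambda$ estimates $Q_1$ within $0.1$, with probability at least $2/3$, in every three-state MDP. Then it uses $T\ge e^{2\Phi-O(N\log N)}$ rounds. The same holds if it must instead output agent 1's part of a $0.1$-optimal deterministic joint policy.*

*Proof.* From the initial state, joint action $\boldsymbol a$ leads to one absorbing state with probability $f(\boldsymbol a)$ and to another otherwise. The first of these transitions pays $1$, and all other rewards are $0$. With $\xi\sim\mathcal N(0,N^{-2}I_K)$, consider the priors
$$\text{null: } f=0.3+\xi,\qquad\text{alternative }b:\ f=0.3+\xi+0.4\,\mathbf 1_b.$$
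The event $\|\xi\|_\infty\le0.01$ has probability $1-o(1)$, and on it $f\in[1/4,3/4]^K$. The real environment is drawn conditionally on this event.

*An ideal process.* Let $\Pi_t$ project orthogonally onto $\mathcal L_t$. Given the disclosed actions, the real success probability in round $t$ is $f(x^t+y)$, where $y\in[-1,1]^d$ is supported on at most $w$ agents. The ideal process replaces it by $(\Pi_tf)(x^t+y)$, clipped to $[1/4,3/4]$. This is defined for every $f\in\mathbb R^K$.

For $f\in[1/4,3/4]^K$, the table $g=f-\Pi_tf$ has $\|g\|_\infty\le\sqrt K$. By Lemma 2.2,
$$|g(x^t+y)|=\Big|\sum_{|U|\le w}\partial_Ug(x^t)\,y^U\Big|\le\eta:=e^{-\Phi+O(N\log N)}.$$
By the chain rule, the KL divergence between the real and ideal transcripts is at most $6T\eta^2$.

*The ideal process reveals little.* Under the unconditioned priors, it accesses $f$ only through inner products with at most $2K/N^3$ adaptively chosen orthonormal vectors $e_1,e_2,\dots$. Given the past, each inner product is Gaussian with variance $N^{-2}$. Alternative $b$ shifts its mean by $0.4\,e_l(b)$. The KL divergence from the null to alternative $b$, averaged over $b$, is therefore at most
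$$\frac1K\sum_b\mathbb E_{\rm null}\sum_l\frac{0.16N^2}{2}\,e_l(b)^2\le\frac1N.$$

Suppose $T\eta^2\le1/N$. By Pinsker's inequality, the real transcripts under the null and under alternative $b$ are then within total variation $o(1)$, on average over $b$. An accurate estimate of $Q_1$ distinguishes them with advantage $1/3$, which is a contradiction.

For the second task, agent 1 must output $b_1$ under alternative $b$. For uniform $b$, it does so with probability at most $1/A+o(1)<2/3$. ∎

### 2.4 A Short Path That Determines the Game

We now construct a path on which Lemma 2.2 is nearly tight. The path traverses a tree of small clusters. Each level trades derivatives of high order at one point for derivatives of lower order at several points.

Let $\|f\|$ be the Euclidean norm of the monomial coefficients of $f$. Write $f_p$ and $f_{\le k}$ for its parts of degree $p$ and of degree at most $k$. Let $\|f\|_w$ be the norm of its part of degree at least $w$.

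The translate $(\tau_xf)(y)=f(x+y)$ has coefficients $\partial_Uf(x)$. For $x\in[-1,1]^d$, the map $\tau_x$ is a tensor product of $N$ maps of norm at most $1+\sqrt{A-1}\le A$. It never raises degrees, so
$$\|\tau_xf\|_w\le K\|f\|_w.\tag{3}$$

**Lemma 2.4.** *There is $B=e^{O(N\log N)}$ with the following property. For all $w\le k'\le k\le N$, some set $X\subset[-1,1]^d$ of size $O(N^3)D_k/D_{k'}$ satisfies*
$$\max_{x\in X}\|(\tau_xf)_{\le k'}\|_w\ge\|f\|_w/B\qquad\text{whenever }\deg f\le k.$$

*Proof.* Fix $k'<p\le k$, and let $E_p$ be the space of homogeneous polynomials of degree $p$. Let $\Delta=\sum_{j,c}\partial/\partial x_{j,c}$, so that translation by the all-ones vector is $\tau_{\mathbf 1}=e^\Delta$. On $E_p$, the map $M:f\mapsto(\tau_{\mathbf 1}f)_{\le k'}$ has the same kernel as $\Delta^{p-k'}$. Let $\Pi$ project onto the orthogonal complement of this kernel in $E_p$.

*Singular values.* On the factor of agent $j$, the operator $\Delta/\sqrt{A-1}$ sends the unit vector $\sum_cx_{j,c}/\sqrt{A-1}$ to $1$ and kills its orthogonal complement. So $\Delta/\sqrt{A-1}$ and its transpose are the lowering and raising operators of a representation of $\mathfrak{sl}_2$.

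This representation is an orthogonal sum of irreducible ones. Each has an orthonormal basis $v_0,\dots,v_m$ on which lowering acts by $v_l\mapsto\sqrt{l(m-l+1)}\,v_{l-1}$. Thus the nonzero singular values of every power of $\Delta$ are at least $1$. Since $\Delta$ lowers degrees by exactly one, the same holds on $E_p$. Therefore
$$\|(\tau_{\mathbf 1}f)_{k'}\|=\frac{\|\Delta^{p-k'}f\|}{(p-k')!}\ge\frac{\|\Pi f\|}{N!}\qquad(f\in E_p).\tag{4}$$

*Rank.* The matrix of $M$ has entries $\mathbf 1[U\subseteq V]$, for $|U|\le k'$ and $|V|=p$. Row $U$ is the monomial $x^U$ evaluated on the set $\mathcal F$ of indicator vectors of the sets $V$.

Fix a graded monomial order. Call a monomial *standard* if, on $\mathcal F$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\mathcal F$ and are closed under taking divisors. They are squarefree, involve distinct agents, and have degree at most $p$. So they form a down-closed family of $\dim E_p$ sets $U$.

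The inclusion graph between sets of consecutive sizes is biregular. By double counting, the fraction of sets of size $l$ that are standard is nonincreasing in $l$. The standard sets of size at most $k'$ index independent rows of $M$, so
$$\rho:=\frac{\operatorname{rank}\Pi}{\dim E_p}\ge\frac{D_{k'}}{D_k}.$$

*Random signs.* The projection $\Pi$ commutes with permutations of the agents and of each agent's nonzero actions. These act transitively on the monomials of $E_p$, so all diagonal entries of $\Pi$ equal $\rho$.

For $x\in\{\pm1\}^d$, let $J_x$ multiply the coefficient indexed by $V$ by $x^V$. Then $\tau_{\mathbf 1}J_x=J_x\tau_x$, and $\mathbb E\,J_x\Pi J_x=\rho I$ for uniform $x$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite matrices have norm at most $1$, dimension at most $K$ and expected sum $\mu I$, then their sum is at least $\mu I/2$ except with probability at most $Ke^{-\mu/8}$.

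Hence there are $\lceil16\ln K/\rho\rceil$ sign vectors such that every $f\in E_p$ has $\|\Pi J_xf\|^2\ge\rho\|f\|^2/2$ for one of them. By (4) and $\rho\ge1/K$, for this $x$ and some $|U|=k'$,
$$|\partial_Uf(x)|\ge e^{-O(N\log N)}\|f\|.\tag{5}$$
If instead $w\le p\le k'$, then (5) holds at every $x$ for some $|U|=p$. Let $X_0$ consist of $\mathbf 1$ and the sign vectors chosen for all $p$.

*Separating degrees.* Put $X=\{tx:x\in X_0,\ t=0,\frac1N,\dots,1\}$, which has the stated size. Given $f$, choose $p\ge w$ with $\|f_p\|\ge\|f\|_w/\sqrt{N+1}$, and choose $x,U$ as in (5) for $f_p$.

The number $\partial_Uf_p(x)$ is a coefficient of the univariate polynomial $t\mapsto\partial_Uf(tx)$. By Lagrange interpolation, its absolute value is at most $(N+1)(2N)^N$ times the largest absolute value at the $N+1$ nodes. Since $w\le|U|\le k'$, the lemma follows. ∎

**Lemma 2.5.** *There is a set $Z\subset\mathcal X$ of $e^{O(N)}$ policies, with all action probabilities at least $1/(2A)$, that can be visited with variation $\Lambda/2$ and satisfies*
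$$\max_{z\in Z,\ |U|\le w}|\partial_Uf(z)|\ge e^{-\Phi-O(N^{7/4}\log N)}\|f\|_\infty\qquad\text{for every table }f.$$

*Proof. Construction.* Enlarge $B$ so that $B\ge4K$, and put $u=\lceil\sqrt N\rceil$. Choose degrees $N=k_0>\dots>k_L=w$, with gaps at most $\lceil N^{3/4}\rceil$ and $L\le\lceil N^{1/4}\rceil$.

Let $X_l$ be the set from Lemma 2.4 with $k=\min\{N,k_l+u\}$ and $k'=k_{l+1}$. Since $D_{k+1}\le AN\,D_k$,
$$|X_l|\le\Gamma\,D_{k_l}/D_{k_{l+1}},\qquad1\le\Gamma=e^{O(\sqrt N\log N)}.$$
Choose $\theta=e^{-O(\sqrt N\log N)}$ with $\theta^u\le B^{-4}$ and $\theta\Gamma\le1/(8dA^2)$. Set $r_l=\theta^le^{-\varphi_{k_l}}$, so $r_0=1$.

The root of the tree is the uniform policy. A node $z$ at level $l<L$ has children $z+r_{l+1}x$ for $x\in X_l$. Let $Z$ be the set of all nodes. Every coordinate stays within $2\theta\le1/(2A^2)$ of $1/A$, so all action probabilities are at least $1/(2A)$.

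Level $l$ has at most $\Gamma^lK/D_{k_l}$ nodes, which gives $|Z|=e^{O(N)}$. Each edge into level $l$ has length at most $dr_l\le d\theta^l\Lambda D_{k_l}/K$. A depth-first traversal therefore has length at most
$$2d\Lambda\sum_{l\ge1}(\theta\Gamma)^l\le\Lambda/2.$$

*Descent.* Given $f$, we choose a branch $z_0,\dots,z_L$ such that $F^l(y)=f(z_l+r_ly)$ satisfies
$$\|F^l_{\le k_l}\|_w\ge B^{-2}\|F^l\|_w.\tag{6}$$
This is immediate for $l=0$. Assume it for $l$, and put $\rho_l=r_{l+1}/r_l\le\theta$. Split $F^l(\rho_ly)=G+G'$, where $G$ is the part of degree at most $k_l+u$. Then
$$\|G\|_w\ge\rho_l^{k_l}B^{-2}\|F^l\|_w,\qquad\|G'\|_w\le\rho_l^{k_l+u}\|F^l\|_w\le B^{-2}\|G\|_w.$$
Apply Lemma 2.4 to $G$, and move to the child given by the resulting $x\in X_l$. Then $F^{l+1}=\tau_x(G+G')$. By (3) and $B\ge4K$,
$$\|F^{l+1}_{\le k_{l+1}}\|_w\ge\Big(\frac1B-\frac K{B^2}\Big)\|G\|_w\ge\frac{\|G\|_w}{2B},\qquad\|F^{l+1}\|_w\le2K\|G\|_w\le\frac B2\|G\|_w.$$
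This proves (6) for $l+1$. It also gives $\|F^{l+1}\|_w\ge\rho_l^{k_l}\|F^l\|_w/(2B^3)$.

*Total loss.* The degree-$w$ coefficients of $F^L$ are $r_L^w\,\partial_Uf(z_L)$. Hence
$$\max_{|U|=w}|\partial_Uf(z_L)|\ge e^{-O(N^{5/4}\log N)}\;r_L^{-w}\prod_{l<L}\rho_l^{k_l}\;\|F^0\|_w.$$
Since $r_L=\prod_l\rho_l$, summation by parts gives
$$-\ln\Big(r_L^{-w}\prod_{l<L}\rho_l^{k_l}\Big)=\sum_{l<L}(k_l-w)\ln\frac1{\rho_l}\le LN\ln\frac1\theta+\sum_{l=1}^L(k_{l-1}-k_l)\varphi_{k_l}.$$
The first term is $O(N^{7/4}\log N)$. By monotonicity of $\varphi$, the last sum is at most $\Phi+\lceil N^{3/4}\rceil\ln K$.

Finally, $\|F^0\|\ge\|f\|_\infty/\sqrt K$ by Cauchy–Schwarz. If $\|F^0\|_w\ge\|F^0\|/2$, the claim follows. Otherwise, a derivative of order below $w$ at the root has absolute value at least $\|f\|_\infty/(2K)$. ∎

### 2.5 Extrapolated Best Possible Q-Learning

Write $f_{s,s'}(\boldsymbol a)=P(s'\mid s,\boldsymbol a)$. The set $Z$ does not depend on the environment, so the agents can fix it and its traversal in advance.

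> **Algorithm 1. Extrapolated BQL for each agent $i$**
>
> 1. Visit $Z$ in depth-first order. At each $z$, for each set of $w$ agents, play component $i$ of $z$ in all states for $m$ rounds with that set disclosed.
> 2. Estimate $\partial_Uf_{s,s'}(z)$ for all $|U|\le w$ by the sample version of (1).
> 3. Find, by linear programming, a kernel $\hat P$ minimizing the largest deviation from these estimates.
> 4. Return the best possible values of $\hat P$ and component $i$ of an optimal deterministic joint policy of $\hat P$. Break all ties lexicographically.

For $w=0$, step 2 only counts next states. No actions are disclosed, and all agents compute the same $\hat P$ and the same joint policy.

**Theorem 2.6.** *Let $\varepsilon,\delta\in(0,1)$. For a suitable $m$, Algorithm 1 is $w$-local, has variation $\Lambda/2$, and uses*
$$T\le e^{2\Phi+O(N^{7/4}\log N)}\,S^2H^4\varepsilon^{-2}\ln(2S/\delta)$$
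*rounds. With probability at least $1-\delta$, it learns every $Q_i$ within $\varepsilon$ and returns an $\varepsilon$-optimal joint policy.*

*Proof.* Let $\nu$ be the factor in Lemma 2.5, and put $\alpha=\varepsilon/(2SH^2)$. The samples in step 2 are unbiased and bounded by $(2A)^N$. By Hoeffding's inequality,
$$m=e^{O(N)}(\nu\alpha)^{-2}\ln(2S/\delta)$$
makes all estimates accurate within $\nu\alpha/2$, with probability at least $1-\delta$.

The derivatives of $\hat P-P$ on $Z$, up to order $w$, are then at most $\nu\alpha$ in absolute value. Lemma 2.5 gives $|\hat P-P|\le\alpha$ entrywise. The action values of any policy therefore differ by at most $S\alpha H^2=\varepsilon/2$ between the two kernels, which proves both guarantees. The number of rounds is at most $2^N|Z|m$. ∎

Let $T^*(w,\Lambda)$ be the least number of rounds needed for either task in Theorem 2.3, with $\gamma=1/2$. Theorems 2.3 and 2.6 give the main result.

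**Theorem 2.7.** *For sufficiently large $N$, uniformly over $0\le w\le N$ and $\Lambda\ge1$,*
$$2\Phi-O(N\log N)\le\ln T^*(w,\Lambda)\le2\Phi+O(N^{7/4}\log N).$$

## 3 Related Work

Jiang and Lu (2023) introduced the best possible operator and observed, without a bound, that covering the policy space with one buffer is costly. Other methods that reach the team optimum with hidden actions also switch among deterministic policies. They do so by implicit agreement (Brafman and Tennenholtz, 2003; Xu et al., 2026) or by random revision (Yongacoglu et al., 2022). Trying every joint action in this way costs variation at least $K-1$. We borrow from the first group the idea of coordinating through identical computations on common data.

Variation budgets (Besbes et al., 2014) usually bound a harmful drift of the environment, and work on switching costs (Bai et al., 2019) concerns learners who see the actions taken. Extremum seeking uses small policy perturbations to find equilibria (Frihauf et al., 2012). To our knowledge, no earlier work determines how much variation is needed to identify the team optimum.

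Lemma 2.5 is a Remez-type inequality for a discrete set (Yomdin, 2011). The analogous tension between path length and stability arises in mobile sampling of bandlimited fields (Gröchenig et al., 2015). Several of our tools are known: the $\mathfrak{sl}_2$ action on ranked posets (Proctor, 1982), rank bounds through standard monomials (Nie and Wang, 2015), and the averaging argument for adaptive sensing (Arias-Castro et al., 2013). The new parts are the multiscale path and the matching bound for all paths. Appendix A adapts the idea of implicit communication from multiplayer bandits (Boursier and Perchet, 2019).

## 4 Consequences

We report no experiments. This section evaluates the exponent, for fixed $A$ and $w=o(N)$.

### 4.1 Bounded and Exponential Variation

Let $h(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)+\kappa\ln(A-1)$. Stirling's formula gives
$$\ln D_k=N\,h\big(\min\{k/N,\,1-1/A\}\big)+O(\log N).$$
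For $\Lambda=K^{\lambda+o(1)}$, the sum (2) is a Riemann sum, and Theorem 2.7 yields
$$\frac{\ln T^*}{N^2}\longrightarrow c(\lambda)=2\int_0^{1-1/A}\max\{0,\ (1-\lambda)\ln A-h(\kappa)\}\,d\kappa.$$
Direct integration gives $\int_0^{1-1/A}h=(\frac12-\frac1A)\ln A+\frac12(1-\frac1A)$. Hence
$$c(0)=\ln A-1+1/A,$$
which is the constant in the abstract.

Moreover, $c(\lambda)>0$ for every $\lambda<1$. Learning in $e^{o(N^2)}$ rounds, and in particular in $\mathrm{poly}(K)$ rounds, therefore requires variation $K^{1-o(1)}$. Playing every joint action in Gray-code order has variation at most $2K$ and needs $e^{O(N)}$ rounds.

### 4.2 Policies That Move as Slowly as a Buffer

A cumulative buffer changes by $O(1/t)$ in round $t$. Suppose the policies obey a similar speed limit, $\|x^{t+1}-x^t\|_1\le1/t$. The optimal number of rounds is still $e^{(c(0)+o(1))N^2}$.

For the lower bound, either $T>e^{N^3}$ or the variation is at most $1+N^3$, and in the latter case Theorem 2.3 applies.

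For the upper bound, let $T_0$ be the number of rounds of Algorithm 1 with $\Lambda=1$, and put $T=2(T_0+|Z|)$. Travel between consecutive nodes in steps of length at most $1/T$. This adds at most $T/2+|Z|$ rounds, so the total is at most $T$.

## 5 Conclusion

Non-stationarity can replace observation of other agents' actions, and Theorem 2.7 gives the exchange rate. A team need not approach any deterministic policy to learn the best possible values. However, unless actions are disclosed or signalled, a sample size polynomial in the number of joint actions requires almost as much movement as visiting them all. Two questions remain open: the second-order term of $\ln T^*$, and whether the lower bound holds for specific simultaneous learners, such as independent policy gradient.

## Appendix A. Signalling Through Policies

**Theorem A.1.** *Suppose each agent's policy may depend on its own past actions. Then a fully decentralized team achieves the learning guarantees of Theorem 2.6 with variation $1$, in $e^{O(N)}\,\mathrm{poly}(S,H,1/\varepsilon,1/\delta)$ rounds.*

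*Proof.* At each state, the agents draw the coordinates of a base policy $x$ independently and uniformly within $1/(4A^2)$ of $1/A$.

*Slopes are not too small.* An affine function $\ell\ne0$ of one agent's policy satisfies $\mathbb E|\ell(x)|^{-1/2}\le O(1)\|\ell\|_\infty^{-1/2}$. Indeed, if all its slopes have absolute value at most $\|\ell\|_\infty/4$, then $|\ell|\ge\|\ell\|_\infty/2$ on the simplex. Otherwise, integrate along a coordinate with a larger slope.

For a nonzero table $g$, apply this agent by agent, moving toward a vertex that maximizes $|g|$. This gives
$$\mathbb E|g(x)|^{-1/2}\le e^{O(N)}\|g\|_\infty^{-1/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all first derivatives satisfy
$$|\partial_{j,c}f_{s,s'}(x)|\ge\beta\,\|\partial_{j,c}f_{s,s'}\|_\infty,\qquad\beta=e^{-O(N)}(\delta/S^2)^2.$$

*The protocol.* Put $\alpha=\varepsilon/(6NSH^2)$, $m=e^{O(N)}\alpha^{-2}\ln(2S/\delta)$ and $\eta=1/(4NA^2m)$. At each state the team proceeds as follows.

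1. The agents take turns shifting each coordinate by $\eta$ and back. From the next states, everyone estimates every slope within $\beta\alpha/4$. Call an agent *audible* if one of its estimated slopes is at least $\beta\alpha/2$ in absolute value.
2. The team plays $x$ for $m$ rounds, and each agent records its own actions.
3. Each audible agent in turn sends its record, using at most $Am$ bits. For each bit, it shifts the first coordinate that passed the test by $\eta$ or by $0$.

The variation is at most $2\eta NA(m+1)\le1$. A coordinate that passed the test has a true slope of absolute value at least $\beta\alpha/4$. By Hoeffding's inequality, $O\big((\eta\beta\alpha)^{-2}\ln(NSm/\delta)\big)$ rounds per shift make all estimates and decoded bits correct, with probability at least $1-\delta/4$.

Changing an inaudible agent's action changes any transition probability by at most $2\alpha$. In step 2, each combination of audible actions has probability at least $(2A)^{-N}$. So, with probability at least $1-\delta/4$, the empirical next-state frequencies given those actions are accurate within $\alpha$.

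All agents therefore hold the same kernel, with entrywise error at most $3N\alpha=\varepsilon/(2SH^2)$. The argument of Theorem 2.6 completes the proof. ∎
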